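# Sparse approximation and incomplete-factorization sampling of Hermitian Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Poulson showed that sparse-direct factorizations can be converted into samplers for Determinantal Point Processes (DPPs) with sparse marginal kernels. He knew of no well-studied kernels of this kind and proposed learning them. We ask how much is lost by requiring a marginal kernel to be sparse.

This article proves that every Hermitian DPP on $n$ items can be coupled, with at most $\varepsilon n$ disagreements in expectation, to one whose kernel has $\exp(O(\varepsilon^{-1}\log\varepsilon^{-1}))$ nonzeros per row. The bound is independent of $n$ and assumes no decay of the entries. Some kernels require $\exp(\Omega(\varepsilon^{-1/2}))$ nonzeros per row, and their triangular factors cannot be made sparse at all.

A sampler can avoid both costs by working with matrices that are not kernels. A randomized incomplete factorization reaches the same accuracy in $n\cdot\mathrm{poly}(1/\varepsilon)$ expected operations, using only $\mathrm{poly}(1/\varepsilon)$ entries from each row of the original kernel.

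## 1 Introduction

Determinantal Point Processes originate in Macchi's work on fermions [12]. They now serve as models for spanning trees, tilings and diverse recommendations [8]. We consider finite processes with Hermitian kernels.

**Definition 1.** A **kernel** is a Hermitian matrix $K\in\mathbb C^{n\times n}$ with $0\preceq K\preceq I$. A random subset $\mathbf Y$ of $[n]=\{0,\dots,n-1\}$ has law $\mathrm{DPP}(K)$ if $\mathbb P[Y\subseteq\mathbf Y]=\det(K_Y)$ for all $Y\subseteq[n]$.

These are exactly the Hermitian matrices which define a DPP [12]. Write $y_i$ for the indicator of $i\in\mathbf Y$, and $\mathbb 1_{Y^C}$ for the diagonal indicator matrix of the complement of $Y$. We will use the standard relations

$$
\mathbb P[\mathbf Y=Y]=(-1)^{|Y^C|}\det(K-\mathbb 1_{Y^C}),\qquad
\mathrm{Cov}(y_i,y_j)=-|K_{ij}|^2\quad(i\ne j),\qquad
\sum_{j\ne i}|K_{ij}|^2\le\tfrac14. \tag{1}
$$

The last follows from $K^2\preceq K$.

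Poulson [17] proved that an $LDL^H$ factorization with randomly shifted pivots samples $\mathrm{DPP}(K)$, and he obtained very large speedups when $K$ is sparse. His sparse examples were synthetic, and he suggested learning sparse kernels by entrywise thresholding. This raises the question of which DPPs a sparse kernel can imitate. We measure the error by the number of incorrect inclusion decisions.

**Definition 2.** The **transport distance** $W$ between two laws on subsets of $[n]$ is the minimum of $\mathbb E|\mathbf Y\triangle\mathbf Y'|$ over all couplings. We abbreviate $W(\mathrm{DPP}(K),\mathrm{DPP}(K'))$ as $W(K,K')$.

We seek errors of $\varepsilon n$. This is the natural scale when the sample is a fixed fraction of the ground set, as in the spanning tree and tiling examples of [17]. The basic tool for bounding $W$ is stochastic domination.

**Theorem 1 (Lyons; Borcea, Brändén and Liggett; see Theorem 2.9 of [9]).** *If $K\preceq K'$ are kernels, their processes can be coupled so that $\mathbf Y\subseteq\mathbf Y'$. In particular, $W(K,K')\le\operatorname{tr}(K'-K)$.*

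The closest earlier result is due to Lyons and Thom [11], who extended work of Lyons and Steif [10]. They showed that invariant DPPs on sofic groups are limits, in the per-site version of $W$, of finitely dependent processes. A recent preprint [16] shows that invariant DPPs on any countable group are factors of independent variables. These results concern one fixed infinite process and do not bound the sparsity uniformly over kernels. Transport bounds derived from spectral decompositions appear in [3].

A uniform bound cannot come from approximating $K$ in the spectral, Frobenius or trace norm. For example, let $2K-I$ be a normalized symmetric Hadamard matrix. Then $K$ has squared Frobenius distance at least $(\frac14-o(1))n$ from every matrix with $o(n^2)$ nonzeros.

Our main contribution is that a uniform bound nevertheless exists. Let $d(\varepsilon)$ be the least $d$ such that every kernel, of every order $n$, is within transport distance $\varepsilon n$ of a kernel with at most $d$ nonzeros per row. Theorems 3 and 4 show that, for small $\varepsilon$,

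$$
\exp\!\big(c\,\varepsilon^{-1/2}\big)\;\le\;d(\varepsilon)\;\le\;\exp\!\big(C\,\varepsilon^{-1}\log\varepsilon^{-1}\big).
$$

Theorem 5 then shows that a sampler needs only $\varepsilon^{-C}$ entries per row. The exponential cost thus comes from requiring the sparse matrix to be a kernel.

Throughout, $c$ and $C$ are positive absolute constants which may change from line to line. The spectral, Frobenius and trace norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

## 2 Sparse approximation of marginal kernels

We first show that the transport distance is controlled by linear tests with bounded absolute row sums. We then pass each test with a sparse kernel, and average a bounded number of these kernels to pass all the tests at once.

For $0<\eta<1$, define the compact convex set

$$
\mathcal G_\eta=\Big\{G=G^H:\ \|G\|_2\le1,\quad \max_i\sum_j|G_{ij}|\le 4/\eta\Big\}.
$$

**Proposition 1.** *For all kernels $K$ and $K'$,*

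$$
W(K,K')\le 2\eta n+\max_{G\in\mathcal G_\eta}\operatorname{tr}G(K-K').
$$

*Proof.* Consider the noise which independently replaces each indicator, with probability $\eta$, by a fair coin. It changes $\eta n/2$ indicators on average. Expanding the principal minors shows that it maps $\mathrm{DPP}(K)$ to $\mathrm{DPP}(K^\eta)$, where $K^\eta=(1-\eta)K+\frac\eta2I$.

Write $\partial_if(Y)=f(Y\cup\{i\})-f(Y\setminus\{i\})$. Apply the noise twice to each process. Kantorovich duality provides a real function $f$, with $|\partial_if|\le1$ for all $i$, such that

$$
W(K,K')\le2\eta n+\mathbb E_{K^\eta}\,g-\mathbb E_{K'^\eta}\,g. \tag{2}
$$

Here $g(Y)$ is the mean of $f$ over a noisy copy of $Y$, so also $|\partial_ig|\le1$.

Fix $Y$ and $i$. The indicators of the noisy copy are independent, with common variance $v=\frac\eta2(1-\frac\eta2)\ge\eta/4$. For $j\ne i$, the covariance of $\partial_if$ with indicator $j$ is $v\,\mathbb E\,\partial_j\partial_if$. Bessel's inequality gives

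$$
v\sum_{j\ne i}(\mathbb E\,\partial_j\partial_if)^2\le\mathrm{Var}(\partial_if)\le1.
$$

Since $\partial_j\partial_ig(Y)=(1-\eta)^2\,\mathbb E\,\partial_j\partial_if$, we obtain

$$
\sum_{j\ne i}\big(\partial_j\partial_ig(Y)\big)^2\le4/\eta. \tag{3}
$$

Now let $M$ lie on the segment from $K'^\eta$ to $K^\eta$, so that its spectrum is in $[\frac\eta2,1-\frac\eta2]$. Split a vector as $x=x_1+x_0$, with $x_1$ supported on $Y$ and $x_0$ on $Y^C$. The cross terms cancel in

$$
\mathrm{Re}\,(x_1-x_0)^H(M-\mathbb 1_{Y^C})x=x_1^HMx_1+x_0^H(I-M)x_0\ge\tfrac\eta2\|x\|_2^2.
$$

Hence the Hermitian matrix $R=(M-\mathbb 1_{Y^C})^{-1}$ exists for every $Y$. For $i\in Y$, taking $x=Re_i$ gives $R_{ii}\ge\frac\eta2\sum_j|R_{ij}|^2$.

By (1) and Cramer's rule, for $i\in Y$ the product $\mathbb P_M[\mathbf Y=Y]\,R_{ii}$ is the probability of $Y\setminus\{i\}$ under the process restricted to $[n]\setminus\{i\}$. These probabilities sum to one, so

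$$
\mathbb E_M\Big[y_i\sum_j|R_{ij}|^2\Big]\le2/\eta. \tag{4}
$$

Differentiating (1) shows that the gradient of $M\mapsto\mathbb E_M\,g$ is $G=\mathbb E_M[gR]$. By the mean value theorem, the difference of expectations in (2) equals $(1-\eta)\operatorname{tr}G(K-K')$ at some $M$ on the segment. It remains to show that $G\in\mathcal G_\eta$.

For any vector $a$ and small $t>0$, Theorem 1 gives $|\mathbb E_{M+taa^H}\,g-\mathbb E_M\,g|\le t\|a\|_2^2$. Thus $\|G\|_2\le1$.

For $j\ne i$, the product $\mathbb P_M[\mathbf Y=Y]\,R_{ij}$ is $(-1)^{|Y^C|}$ times a cofactor which involves neither the $i$-th nor the $j$-th diagonal entry. It therefore only changes sign when the membership of $i$ or $j$ is flipped. Grouping the sets $Y$ in fours yields

$$
G_{ij}=\mathbb E_M\big[y_iy_j\,R_{ij}\,\partial_j\partial_ig\big].
$$

Cauchy–Schwarz, (3) and (4) give $\sum_{j\ne i}|G_{ij}|\le\sqrt8/\eta$. Adding $|G_{ii}|\le1$ completes the proof. ∎

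To sparsify a test, we use the following extension of the theorem of Batson, Spielman and Srivastava [1].

**Theorem 2 (Theorem 3 of [2]).** *Let $B=\sum_eB_e$ be a finite sum of Hermitian positive semidefinite matrices of order $N$, and let $0<\gamma<1$. There are weights $w_e\ge0$, of which $O(N/\gamma^2)$ are nonzero, such that $B\preceq\sum_ew_eB_e\preceq(1+\gamma)B$.*

**Proposition 2.** *Let $\eta\le\frac12$. For each $G\in\mathcal G_\eta$ there is a kernel $S$, with at most $\exp(C\eta^{-1}\log\eta^{-1})$ nonzeros per row, such that $\operatorname{tr}G(K-S)\le6\eta n$ for every kernel $K$.*

*Proof.* For each pair $e=\{i,j\}$ of distinct indices, let $G_e$ retain only the $(i,j)$ and $(j,i)$ entries of $G$. Let $D_e=|G_{ij}|(e_ie_i^H+e_je_j^H)$. The matrices

$$
B_e=(D_e+G_e)\oplus(D_e-G_e)
$$

are positive semidefinite, and their sum has norm at most $8/\eta$.

Apply Theorem 2 with $\gamma=\eta^2/4$. Both matrices $\sum_e(w_e-1)(D_e\pm G_e)$ then lie between $0$ and $2\eta I$. Subtracting them shows that

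$$
\tilde G=\mathrm{diag}(G)+\sum_ew_eG_e
$$

satisfies $\|\tilde G-G\|_2\le\eta$. It has at most $C_1n\eta^{-4}$ nonzeros, for an absolute constant $C_1$.

At most $\eta n$ rows of $\tilde G$ have more than $C_1\eta^{-5}$ nonzeros. Zero these rows and the corresponding columns to obtain $\hat G$. The removed part is a sum of two matrices, each of rank at most $\eta n$ and norm at most 2. Therefore

$$
\|\hat G\|_2\le2,\qquad\|G-\hat G\|_*\le5\eta n.
$$

We next need a polynomial $q$ of degree $O(1/\eta)$ such that

$$
0\le q(x)\le1,\qquad x\,q(x)\ge\max(x,0)-\eta\qquad\text{on }[-2,2].
$$

The Jackson kernel is an even, nonnegative trigonometric polynomial of integral one, and degree $O(1/\eta)$ suffices to make its first absolute moment at most $\eta/2$. Define $q(2\cos\theta)$ as its convolution with the indicator of $\cos\theta>0$. If $\theta$ is at distance $a$ from the nearest jump, the convolution differs from the indicator by at most $\eta/(2a)$, while $|2\cos\theta|\le2a$. This gives the required inequalities.

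Set $S=q(\hat G)$. It is a kernel with at most $(1+C_1\eta^{-5})^{\deg q}$ nonzeros per row. Since $\operatorname{tr}\hat GK$ is at most the sum of the positive eigenvalues of $\hat G$, we have $\operatorname{tr}\hat G(K-S)\le\eta n$. Since $\|K-S\|_2\le1$, replacing $\hat G$ by $G$ costs at most $5\eta n$. ∎

The averaging step is Zinkevich's online gradient method [21], used in the spirit of the low-complexity approximation theorems of [20].

**Theorem 3 (Sparse approximation of DPPs).** *For every kernel $K$ of order $n$ and every $0<\varepsilon\le\frac12$, there is a kernel $K'$ with at most $\exp(C\varepsilon^{-1}\log\varepsilon^{-1})$ nonzeros per row such that $W(K,K')\le\varepsilon n$.*

*Proof.* Put $\eta=\varepsilon/9$, $T=\lceil\eta^{-2}\rceil$ and $G_0=0$. Given $G_t$, let $S_t$ be the kernel supplied by Proposition 2. Let $G_{t+1}$ be the Frobenius projection of $G_t+\eta(K-S_t)$ onto $\mathcal G_\eta$.

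For every $G\in\mathcal G_\eta$,

$$
\|G_{t+1}-G\|_F^2\le\|G_t-G\|_F^2+2\eta\operatorname{tr}(G_t-G)(K-S_t)+\eta^2n.
$$

Sum over $t<T$ and use $\|G\|_F^2\le n$. The kernel $K'=\frac1T\sum_{t<T}S_t$ satisfies

$$
\operatorname{tr}G(K-K')\le6\eta n+\frac{\eta n}2+\frac n{2\eta T}\le7\eta n.
$$

Proposition 1 gives $W(K,K')\le9\eta n$. Averaging multiplies the number of nonzeros per row by at most $T$. ∎

## 3 Limits of sparse and sparse-direct DPP sampling

The exponential in Theorem 3 came from evaluating a polynomial at a sparse matrix. We now show that an exponential cost is unavoidable. The argument is a relative of the Alon–Boppana bound [15]: the kernel below maximizes a local energy, and no sparse kernel comes very close to the maximum.

Let $\Gamma$ be a 3-regular graph on $[n]$ with adjacency matrix $A$. Let $K_\Gamma$ be the orthogonal projection onto the positive eigenspaces of $A$. With the convention $\operatorname{sgn}0=-1$, we have $2K_\Gamma-I=\operatorname{sgn}(A)$. A **phasing** of $A$ is a Hermitian matrix obtained by replacing each 1 with a number of modulus one. In this section, $o(1)$ refers to the girth tending to infinity, uniformly over graphs and phasings.

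The spectral measure of the 3-regular tree is the Kesten–McKay law [13],

$$
d\mu(x)=\frac{3\sqrt{8-x^2}}{2\pi(9-x^2)}\,dx,\qquad|x|\le\sqrt8.
$$

Its density is at most $\frac14$, and at least $\frac23$ times the semicircle density on the same interval.

A closed walk shorter than the girth crosses each edge equally often in both directions. Every phasing $A'$ therefore has the moments of $\mu$ below that order. Hence

$$
\tfrac1n\operatorname{tr}\psi(A')=\int\psi\,d\mu+o(1) \tag{5}
$$

for each fixed bounded, piecewise continuous $\psi$ on $[-3,3]$.

Similarly, for an edge $ij$, the spectral measures of $A$ at $(e_i\pm e_j)/\sqrt2$ converge to $(1\pm x/3)\,d\mu$. Thus $\operatorname{sgn}(A)_{ij}=\frac13\int|x|\,d\mu+o(1)$, uniformly over edges. Since $\int|x|\,d\mu\ge\int x^2d\mu/\sqrt8=3/\sqrt8>1$, for large girth we have

$$
\operatorname{sgn}(A)_{ij}\ge\tfrac13\qquad\text{on every edge.} \tag{6}
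$$

**Proposition 3.** *Assume (6). For any kernel $K'$, put $M=2K'-I$. There is a phasing $A'$ such that*

$$
\|A'\|_*-\operatorname{tr}A'M\le144\,W(K_\Gamma,K')+o(n).
$$

*Moreover, $K'$ vanishes on at most $216\,W(K_\Gamma,K')$ edges of $\Gamma$.*

*Proof.* Let $\varepsilon_i$ be the probability of disagreement at $i$ in an optimal coupling, so that $\sum_i\varepsilon_i=W(K_\Gamma,K')$. The two covariances at a pair $i,j$ differ by at most $2(\varepsilon_i+\varepsilon_j)$. By (1),

$$
\big||M_{ij}|^2-\operatorname{sgn}(A)_{ij}^2\big|\le8(\varepsilon_i+\varepsilon_j).
$$

On an edge, (6) then gives $|M_{ij}|\ge\operatorname{sgn}(A)_{ij}-24(\varepsilon_i+\varepsilon_j)$.

Give $A'_{ij}$ the phase of $M_{ij}$, choosing 1 if $M_{ij}=0$. Summing over ordered adjacent pairs yields

$$
\operatorname{tr}A'M\ge\|A\|_*-144\,W(K_\Gamma,K').
$$

By (5), $\|A'\|_*=\|A\|_*+o(n)$.

Finally, $M_{ij}=0$ on an edge forces $\varepsilon_i+\varepsilon_j\ge1/72$. These quantities sum to $3W(K_\Gamma,K')$ over the edges. ∎

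**Proposition 4.** *Fix $d\ge2$. If $K'$ is a kernel with at most $dn$ nonzeros and $M=2K'-I$, then every phasing satisfies*

$$
\|\operatorname{sgn}(A')-M\|_F^2\ge\Big(\frac{c_1}{\log d}-o(1)\Big)n,
$$

*where $c_1>0$ is an absolute constant.*

*Proof.* Let $p_0=1$, $p_1=x$, $p_2=x^2-3$, and $p_{k+1}=xp_k-2p_{k-1}$ for $k\ge2$. The entry $p_k(A')_{ij}$ sums the products of phases along the non-backtracking walks of length $k$ from $i$ to $j$. These polynomials form an orthogonal basis of $L^2(\mu)$, with $\|p_k\|^2=3\cdot2^{k-1}$ for $k\ge1$ (see [19]).

The orthonormal polynomials of the semicircle law are $\sin((k+1)\theta)/\sin\theta$, where $x=\sqrt8\cos\theta$. For odd $k$, direct integration shows that the $k$-th coefficient of $\operatorname{sgn}$ in this basis has modulus $\frac2\pi(\frac1k+\frac1{k+2})$. By comparison of densities, the $L^2(\mu)$ distance from $\operatorname{sgn}$ to the polynomials of degree at most $r$ is at least $3c_0/\sqrt r$, for an absolute $c_0>0$ and all $r\ge1$.

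There is therefore a finite real combination

$$
\phi=\sum_{r<k\le r'}a_k\frac{p_k}{\|p_k\|},\qquad\sum_ka_k^2=1,\qquad\int\phi\operatorname{sgn}\,d\mu\ge\frac{2c_0}{\sqrt r}.
$$

When the girth exceeds $2r'$, any two vertices are joined by at most one non-backtracking walk of length at most $r'$. Then $\|\phi(A')\|_F^2=n$, and every entry of $\phi(A')$ has modulus at most $2^{-r/2}$.

The matrix $M$ has at most $(d+1)n$ nonzeros, each of modulus at most one. Choose $r=\lceil C\log d\rceil$ so that $(d+1)2^{-r/2}\le c_0/\sqrt r$. By (5),

$$
\operatorname{tr}\phi(A')\big(\operatorname{sgn}(A')-M\big)\ge\big(c_0/\sqrt r-o(1)\big)n.
$$

Cauchy–Schwarz gives the claim. ∎

**Theorem 4 (Exponential cost of sparse kernels).** *There is an absolute $c>0$ with the following property. For each $d\ge2$ and each 3-regular graph $\Gamma$ whose girth is sufficiently large in terms of $d$, every kernel $K'$ with at most $dn$ nonzeros satisfies*

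$$
W(K_\Gamma,K')\ge\frac{c\,n}{\log^2d}.
$$

*Proof.* Take $M$ and $A'$ from Proposition 3. Let $(\lambda_j,v_j)$ be orthonormal eigenpairs of $A'$, and put

$$
t_j=1-\operatorname{sgn}(\lambda_j)\,v_j^HMv_j\in[0,2].
$$

Then $\sum_j|\lambda_j|t_j=\|A'\|_*-\operatorname{tr}A'M$. Since $\|M\|_F^2\le n$, we also have $\|\operatorname{sgn}(A')-M\|_F^2\le2\sum_jt_j$.

For fixed $a>0$, (5) shows that at most $(a/2+o(1))n$ eigenvalues have $|\lambda_j|\le a$. For the others, $t_j\le|\lambda_j|t_j/a$. Propositions 3 and 4 therefore give

$$
\frac{c_1}{\log d}\le2a+\frac{288\,W(K_\Gamma,K')}{an}+o(1).
$$

Take $a=c_1/(4\log d)$. ∎

A sparse-direct sampler also needs a sparse triangular factor. Theorem 3 has no analogue for factors, even at a fixed accuracy. Call $\Gamma$ an $h$-expander if every set of $m\le n/2$ vertices has at least $hm$ boundary edges. Random 3-regular graphs provide $h$-expanders of arbitrarily large girth for a fixed $h>0$.

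**Proposition 5.** *Let $\Gamma$ be an $h$-expander satisfying (6), and let $K'$ be a kernel with $W(K_\Gamma,K')\le hn/1728$. In every elimination order, the symbolic Cholesky factor of $K'$ contains a dense triangle of order at least $hn/24$.*

*Proof.* The filled graph is chordal, so it has a clique $Q$ whose removal leaves components of at most $n/2$ vertices [6]. Since $h\le3$, we may assume $|Q|\le n/4$.

Some union of components then has between $n/4$ and $n/2$ vertices. Each of its boundary edges in $\Gamma$ either meets $Q$ or is absent from $K'$. Proposition 3 gives $hn/4\le3|Q|+hn/8$. ∎

## 4 Incomplete-factorization-based DPP sampling

The usual response to excessive fill is to discard small entries during elimination, as in threshold incomplete factorizations [18]. Guarantees for approximate elimination normally require structure such as that of an M-matrix [14] or a Laplacian [7]. We show that sampling requires no such assumption, although the discarded part of $K$ can have norm comparable to $K$ itself.

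We modify the pivot step of [17] so that it reveals only a noisy copy of the inclusion decision. The pivot $p$ is replaced by $p+1$ or $p-2$, rather than $p$ or $p-1$, and so always has modulus at least one. The index remains active and is revisited later. This is a discrete form of Eldan's stochastic localization [5]. Running such a process with approximate conditional means is the approach of El Alaoui, Montanari and Sellke [4]. Our task is to show that a pruned elimination supplies those means.

Let $M$ be Hermitian with diagonal in $[0,1]$. Given an index $l$ and a bit $\sigma$, put $p=M_{ll}$, and let $m$ be column $l$ of $M$ with its $l$-th entry zeroed. Set $\delta=p+1$ if $\sigma=1$ and $\delta=p-2$ if $\sigma=0$. The **relaxed update** is

$$
U_{l,\sigma}(M)=-\frac{mm^H}\delta+\Big(\frac{\sqrt2}{|\delta|}-1\Big)(me_l^H+e_lm^H)+\frac{p(1-p)}\delta\,e_le_l^H. \tag{7}
$$

**Proposition 6.** *Let $M$ be a kernel and $\mathbf Y\sim\mathrm{DPP}(M)$. Let $\sigma$ be $y_l$, independently flipped with probability $\frac13$. Then $\mathbb P[\sigma=1]=(1+p)/3$, and given $\sigma$ the set $\mathbf Y$ is a DPP with kernel $M+U_{l,\sigma}(M)$.*

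*Proof.* The first claim is immediate. By Bayes' rule, the conditional law has density $(y_l+\delta-p)/\delta$ with respect to the original one. For $l\notin J$, the conditional probability of $J\subseteq\mathbf Y$ is therefore

$$
\frac{\det M_{J\cup l}+(\delta-p)\det M_J}\delta=\det\big((M-mm^H/\delta)_J\big),
$$

as required.

The conditional probability of $J\cup l\subseteq\mathbf Y$ is $\frac{1+\delta-p}\delta\det M_{J\cup l}$. The updated diagonal entry is $p'=p(1+\delta-p)/\delta$. For $p>0$, the identity $(\delta-p)(1+\delta-p)=2$ gives

$$
\frac1\delta+\frac2{\delta^2p'}=\frac1p.
$$

Thus the update preserves the Schur complement of entry $l$, and it multiplies $\det M_{J\cup l}$ by $p'/p$, as required. If $p=0$, then $m=0$ and there is nothing to check. ∎

We must also choose which entries to discard. Fix a tolerance $0<\tau<1$. For a Hermitian matrix $A$, let

$$
\theta_i=\min\Big\{\theta\ge\tau:\sum_{j\ne i,\ |A_{ij}|>\theta}|A_{ij}|^2\le1\Big\}.
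$$

Define $\mathrm{prune}(A)$ by clamping the diagonal to $[0,1]$ and zeroing each off-diagonal entry with $|A_{ij}|\le\max(\theta_i,\theta_j)$. The result is Hermitian. The off-diagonal part of each row has Euclidean norm at most one and at most $\tau^{-2}$ nonzeros.

**Algorithm 1.** Relaxed, incomplete, right-looking DPP sampling. Only column $l$ of $B$ needs to be formed.

```
A := K, with off-diagonal entries of modulus <= tau set to zero
votes := zeros(n)
repeat s * n times:
  B := prune(A)
  draw l uniformly from [n]
  sigma := Bernoulli((1 + B[l,l]) / 3)
  votes[l] += 2 * sigma - 1
  A += U_{l,sigma}(B)
return {l : votes[l] > 0}
```

We track errors in the entrywise norm $|X|_4=(\sum_{ij}|X_{ij}|^4)^{1/4}$. In this norm, unlike the Frobenius norm, the small entries of a kernel are always negligible.

**Proposition 7.** *If $A$ is Hermitian and $M$ is a kernel, then*

$$
|\mathrm{prune}(A)-M|_4^4\le48\,|A-M|_4^4+2n\tau^2.
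$$

*Proof.* Put $\Delta=A-M$. Suppose that $\theta_i>\tau$. By minimality, the set $J=\{j\ne i:|A_{ij}|\ge\theta_i\}$ has mass $w=\sum_{j\in J}|A_{ij}|^2>1$, and $|J|\le w/\theta_i^2$. By (1),

$$
\sum_{j\in J}|\Delta_{ij}|^2\ge(\sqrt w-\tfrac12)^2\ge w/4.
$$

Cauchy–Schwarz gives $\sum_j|\Delta_{ij}|^4\ge\theta_i^2/16$. In all cases, then,

$$
\sum_i\theta_i^2\le n\tau^2+16|\Delta|_4^4.
$$

Clamping the diagonal does not increase its error. At a zeroed entry, there are two cases:

- If $|M_{ij}|>2\max(\theta_i,\theta_j)$, then $|M_{ij}|\le2|\Delta_{ij}|$.
- Otherwise, $|M_{ij}|^4\le4(\theta_i^2+\theta_j^2)|M_{ij}|^2$.

Summing and using (1) bounds the total by $16|\Delta|_4^4+2\sum_i\theta_i^2$. ∎

**Proposition 8.** *Let $A$ be Hermitian, $M$ a kernel, and $B=\mathrm{prune}(A)$. Draw $l$ and $\sigma$ as in Algorithm 1. Then*

$$
\mathbb E\,\big|A+U_{l,\sigma}(B)-M-U_{l,\sigma}(M)\big|_4^4\le(1+C/n)\,|A-M|_4^4+C\tau^2.
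$$

*Proof.* Put $\Delta=A-M$, $Z=B-M$ and $X=U_{l,\sigma}(B)-U_{l,\sigma}(M)$. A superscript $\circ$ denotes the off-diagonal part. Let $\kappa=1-2\sqrt2/3>0$.

We first bound the mean of $X$. Given $l$, each bit has probability $|\delta|/3$, where $\delta$ is the shifted pivot of $B$. Thus $1/\delta$ has mean zero and $\sqrt2/|\delta|-1$ has mean $-\kappa$. It follows that $n\,\mathbb E\,U_{l,\sigma}(B)=-2\kappa B^\circ$.

The same calculation applies to $M$, except that the probability of $\sigma=1$ is off by $Z_{ll}/3$. All scalar coefficients in (7) are bounded, so

$$
n\,\mathbb EX=-2\kappa Z^\circ+M^\circ D_1M^\circ+M^\circ D_2+D_2M^\circ+D_3,
$$

where the $D_a$ are diagonal and $|(D_a)_{ll}|\le C|Z_{ll}|$.

For any matrix $V$ we have $|V|_4^4\le\sum_i(VV^H)_{ii}^2\le\operatorname{tr}\big((VV^H)^2\big)$. Hence $|\cdot|_4$ is dominated by the Schatten 4-norm. Since $\|M^\circ\|_2\le1$, we obtain

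$$
n\,|\mathbb EX|_4\le C|Z|_4. \tag{8}
$$

Next we bound the fluctuations. Define $F_{ij}=|Z_{ij}|^2$. Let $N_{ii}=1$ and $N_{ij}=|B_{ij}|^2+|M_{ij}|^2$ for $i\ne j$. The symmetric matrix $N$ has row sums at most $9/4$, so $\|N\|_2\le9/4$.

The coefficients in (7) are Lipschitz functions of $p\in[0,1]$, and

$$
B_{il}B_{lj}-M_{il}M_{lj}=Z_{il}B_{lj}+M_{il}Z_{lj}.
$$

For either bit and all $i,j$, including those equal to $l$, it follows that

$$
|X_{ij}|^2\le C\big(F_{il}N_{lj}+N_{il}F_{lj}+N_{il}F_{ll}N_{lj}\big).
$$

The sum of the right-hand side over $l$ is $Q_{ij}$, where

$$
Q=C\big(FN+NF+N\,\mathrm{diag}(F)\,N\big).
$$

Consequently,

$$
n\,\mathbb E|X_{ij}|^2\le Q_{ij},\qquad n\,\mathbb E|X_{ij}|^4\le Q_{ij}^2,\qquad\|Q\|_F\le C\|F\|_F=C|Z|_4^2. \tag{9}
$$

Apply the scalar inequality

$$
|z+x|^4\le|z|^4+4|z|^2\,\mathrm{Re}(\bar zx)+C\big(|z|^2|x|^2+|x|^4\big)
$$

to each entry of $\Delta+X$. Hölder's inequality, (8) and (9) give

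$$
n\big(\mathbb E|\Delta+X|_4^4-|\Delta|_4^4\big)\le C\big(|\Delta|_4^3|Z|_4+|\Delta|_4^2|Z|_4^2+|Z|_4^4\big)\le C\big(|\Delta|_4^4+|Z|_4^4\big).
$$

Proposition 7 bounds $|Z|_4^4$ and completes the proof. ∎

**Theorem 5 (Incomplete-factorization-based DPP sampling).** *There is an absolute constant $C_2$ with the following property. Let $K$ be any kernel of order $n$, and let $0<\varepsilon\le\frac12$. With $s=\lceil\kappa^{-1}\log(2/\varepsilon)\rceil$ and $\tau=\varepsilon^{C_2}$, the output law of Algorithm 1 is within transport distance $\varepsilon n$ of $\mathrm{DPP}(K)$.*

*The algorithm uses at most $\tau^{-2}+1$ entries from each row of $K$. Given these entries, it performs $O(ns^2\tau^{-6})$ expected operations.*

*Proof.* Let $A_t$ and $B_t$ be the matrices after $t$ steps. For the analysis, define $K_0=K$ and $K_{t+1}=K_t+U_{l,\sigma}(K_t)$, using the indices and bits drawn by the algorithm. By Proposition 6, every $K_t$ is a kernel.

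By (1), $|A_0-K|_4^4\le n\tau^2/4$. Propositions 7 and 8 then give $\mathbb E|B_t-K_t|_4^4\le Ce^{Cs}n\tau^2$ for $t\le sn$. Since the next index $l$ is uniform,

$$
\mathbb E\,|(B_t-K_t)_{ll}|\le Ce^{Cs}\sqrt\tau. \tag{10}
$$

Let $\nu_t$ be the output law when the first $t$ bits are drawn as in Algorithm 1, and each later step $u$ uses the exact probability $(1+(K_u)_{ll})/3$. Thus $\nu_{sn}$ is the law of the algorithm's output. By Proposition 6, the later bits can be generated by drawing one $\mathbf Y\sim\mathrm{DPP}(K_t)$ and reporting independently flipped copies of its indicators.

For $\nu_0$, every vote is a noisy observation of one sample from $\mathrm{DPP}(K)$. Let $V$ be the number of correct votes at a given index minus the number of incorrect ones. That index is misclassified with probability at most

$$
\mathbb P[V\le0]\le\mathbb E\,2^{-V/2}=(1-\kappa/n)^{sn}\le\varepsilon/2.
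$$

Hence $W(\nu_0,\mathrm{DPP}(K))\le\varepsilon n/2$.

To compare $\nu_t$ with $\nu_{t+1}$, use the same first $t$ steps and the same next index $l$. The next bits can be coupled to differ with probability $|(B_t-K_t)_{ll}|/3$. If they agree, the outputs can be made equal.

If they differ, restrict the two updated exact kernels to $[n]\setminus\{l\}$. By (7), the restrictions differ by

$$
\Big(\frac1{1+p}+\frac1{2-p}\Big)mm^H,
$$

which is positive semidefinite with trace less than one. Theorem 1 couples the two underlying samples with at most one expected disagreement away from $l$. Use the same later indices and flips in both runs. The outputs can then differ only at $l$ and where the samples differ, so at no more than two indices in expectation.

By (10), $W(\nu_t,\nu_{t+1})\le Ce^{Cs}\sqrt\tau$. Summing over the steps gives

$$
W(\nu_{sn},\mathrm{DPP}(K))\le n\big(\varepsilon/2+Cse^{Cs}\sqrt\tau\big).
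$$

Since $s=O(\log\varepsilon^{-1})$, this is at most $\varepsilon n$ for a large enough $C_2$.

It remains to count the work. The bound on the number of input entries follows from (1). Each step changes a principal submatrix of order at most $\tau^{-2}+1$, so $A$ always has $O(ns\tau^{-4})$ stored entries.

Row $i$ is touched only when $i=l$ or $B_{il}\ne0$. Given the past, this has probability at most $(\tau^{-2}+1)/n$. Only touched rows need new thresholds, and weighted median selection finds each in time linear in the row's length. Column $l$ of $B$ is read from row $l$ of $A$ and the stored thresholds. A step therefore costs $O(s\tau^{-6})$ operations in expectation, and there are $sn$ steps. ∎

## 5 Conclusions

Sparse marginal kernels approximate every Hermitian DPP, with a sparsity that depends only on the accuracy per item. With $d$ nonzeros per row, the worst-case error per item lies between $c/\log^2d$ and $C\log\log d/\log d$ for large $d$. This supports the proposal in [17] to learn sparse kernels, and it limits what any such learning scheme can guarantee. Sparse triangular factors do not have the same approximation property.

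Sampling is exponentially cheaper in $1/\varepsilon$ than sparse representation. The large entries of the kernel suffice to draw an approximate sample in time linear in $n$, even though they need not form a kernel themselves.

Several questions remain open. We have not determined the exponent of $1/\varepsilon$ in $\log d(\varepsilon)$, which lies between $\frac12$ and $1$. Our errors are relative to $n$, and a version relative to $\operatorname{tr}K$ would be preferable for small samples. We also do not know whether sparse non-Hermitian kernels can evade Theorem 4. Finally, Theorem 5 assumes exact arithmetic and its constant $C_2$ is large; practical drop tolerances would have to be found by experiment.
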